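\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathbb{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{Infinite-Horizon Stochastic Bounded Real Lemma and\\
Measurement Feedback $H_\infty$ Control in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper treats discrete-time linear systems with multiplicative noise on separable Hilbert spaces over an infinite horizon. The coefficients are deterministic, time-varying and uniformly bounded, and the noise is a scalar martingale difference with unit conditional variance. The finite-horizon bounded real lemma of Li, Hou, Zhang and Deng is extended in two forms. One needs no stability assumption and uses closed quadratic forms. The other characterizes mean-square stability together with a strict gain bound. The lemma is then extended to systems under measurement feedback. Two coupled operator inequalities are shown to be necessary and sufficient for a linear controller to achieve a given $H_\infty$ level. They remain necessary for every nonlinear causal controller that tolerates state and measurement errors and all martingale-difference noise whose covariance is at most that of the multiplicative term. With finitely many sensors and actuators, a finite-dimensional controller suffices, and it can be chosen periodic if the plant is time-invariant. For state feedback, one regularized Riccati operator equation decides solvability over all causal controllers that tolerate state errors, for each fixed noise.
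\end{abstract}

\section{Introduction}

Heat conduction, vibration and delay phenomena lead to control systems whose states lie in a Hilbert space. When their parameters fluctuate randomly, the noise enters multiplicatively. The basic tool for measuring the effect of disturbances on such systems is the stochastic bounded real lemma, which turns a bound on the $H_\infty$ norm into a Riccati equation or an operator inequality.

In Euclidean spaces the theory goes back to \citet{HP98} and, in discrete time, to \citet{EHP99}. These papers also characterize linear time-invariant output feedback by coupled nonlinear matrix inequalities; see \citet{DMS10} for further developments. In infinite dimensions, \citet{CK95} studied state feedback for stochastic bilinear systems, and \citet{UDM13} studied global solutions of stochastic Riccati equations. Related deterministic results are the lemma with unbounded storage operators of \citet{AKP06} and the noncommutative lemma of \citet{BGM06}.

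Recently, \citet{LHZD26} proved a finite-horizon bounded real lemma in Hilbert spaces with state- and disturbance-dependent noise, and applied it to state feedback. They left the infinite horizon open. In continuous time, \citet{SZMT26} have since treated a finite-horizon problem, and \citet{Bri27} has studied mean-square stability.

The aim of this paper is to remove both the finite horizon and the access to the full state. The second restriction matters particularly in Hilbert spaces, where finitely many sensors cannot measure the state. Removing it raises the question of whether linear controllers suffice. They do for deterministic time-invariant plants \citep{KP86}, but multiplicative noise can favour nonlinear controllers \citep{DPRZ19}.

Under Assumption~\ref{as} below (bounded coefficients and white noise), the contributions are the following.
\begin{itemize}
\item The bounded real lemma is established on the infinite horizon, both without stability (Theorem~\ref{t1}) and with it (Theorem~\ref{t2}). Theorem~\ref{t2} contains the lemma of \citet{LHZD26} and does not need their orthogonality assumption. The finite-horizon Riccati solutions converge geometrically in operator norm to the stabilizing one.
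\item The main result, Theorem~\ref{t3}, is a bounded real lemma for measurement feedback. Two operator inequalities characterize the existence of a linear $H_\infty$ controller. They also characterize the existence of an arbitrary causal controller, provided it must tolerate state and measurement errors and the noise term is known only through a covariance bound. Example~\ref{e3} shows that the last proviso cannot be dropped.
\item A linear law using a finite window of past measurements and controls attains every level characterized in Theorem~\ref{t3}. It is finite-dimensional when the control and measurement spaces are, with no compactness assumption on the plant. If the plant is also time-invariant, the law can be chosen periodic (Corollary~\ref{c1}), but not always time-invariant.
\item For state feedback and any fixed white noise, a regularized Riccati equation is necessary and sufficient among all causal controllers that tolerate state errors, and it yields a static gain (Theorem~\ref{t4}).
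\end{itemize}

Theorems~\ref{t1}, \ref{t2} and \ref{t4} use the classical method of monotone finite-horizon approximation; the regularization follows \citet{Pet87}. The controller in Theorem~\ref{t3} comes from the elimination technique of \citet{GA94} and \citet{DL99}. The main new work is the necessity proof for nonlinear controllers, for which no closed-loop Riccati equation exists. It combines a multiplier argument, in the spirit of \citet{UP99}, with a duality argument whose dual variables are realized by Gaussian signals that are partly hidden from the controller. Second-moment and Gaussian arguments were used to prove optimality of linear policies in linear-quadratic problems by \citet{Gat10} and \citet{TIKK25}. We have not found this necessity statement in the literature, even for Euclidean spaces.

Section~2 gives the model, and Section~3 the bounded real lemmas. Sections~4 and 5 treat measurement feedback and state feedback. Section~6 concludes, and the Appendix contains the necessity proof.

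\section{Notations and the Model Formulation}

All Hilbert spaces are real and separable, and $|\cdot|$ denotes their norms. For a bounded self-adjoint $P$, put $|x|_P^2=\langle Px,x\rangle$. A sequence of operators is \emph{bounded} if the supremum of their norms is finite. For a random sequence put $\|v\|^2=\sum_{k\ge0}\E|v(k)|^2$, and write $\|v\|_{j,N}^2$ for the sum over $j\le k\le N$. For a square-integrable random vector $a$, let $\Cov a=\E[a\otimes a]$ be its uncentred covariance, so that $\E|a|_P^2=\tr(P\Cov a)$. The letter $c$ denotes constants that do not depend on time or on the signals.

For $k\ge0$, consider
\begin{equation}\label{sys}
\left\{\begin{aligned}
x(k+1)&=f_k(x(k),v(k),u(k))+g_k(x(k),v(k),u(k))\,\omega(k),\\
z(k)&=h_k(x(k),v(k),u(k)),\\
y(k)&=C_y(k)x(k)+D_y(k)v(k),
\end{aligned}\right.
\end{equation}
where
\begin{align*}
f_k(x,v,u)&=A(k)x+B_1(k)v+B_2(k)u,\\
g_k(x,v,u)&=C(k)x+D_1(k)v+D_2(k)u,\\
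h_k(x,v,u)&=\overline C(k)x+\overline D(k)v+\overline G(k)u.
\end{align*}
The state $x$, disturbance $v$, control $u$, controlled output $z$ and measurement $y$ take values in Hilbert spaces $H,V,U,Z,W$. Inputs are adapted to a filtration $(\mathcal F_k)$. We write $f(k),g(k)$ for the values of $f_k,g_k$ along a trajectory, and often omit the time argument of a coefficient.

\begin{assum}\label{as}
All coefficients are bounded sequences of deterministic bounded linear operators. The noise is \emph{white}: $\omega(k)$ is real and $\mathcal F_{k+1}$-measurable, $\E[\omega(k)|\mathcal F_k]=0$, and $\E[\omega(k)^2|\mathcal F_k]=1$.
\end{assum}

This assumption holds throughout. Fix $\gamma>0$ and define
\[
\Phi_k^{X,Y}(x,v,u)=|f_k(x,v,u)|_X^2+|g_k(x,v,u)|_Y^2+|h_k(x,v,u)|^2-\gamma^2|v|^2,
\qquad \Phi_k^P=\Phi_k^{P,P}.
\]
Square-integrable signals satisfy $\E|x(k+1)|_P^2=\E|f(k)|_P^2+\E|g(k)|_P^2$, and hence
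\begin{equation}\label{id}
\E\big[|x(k+1)|_P^2+|z(k)|^2-\gamma^2|v(k)|^2\big]=\E\,\Phi_k^P(x(k),v(k),u(k)).
\end{equation}

\begin{rem}
\citet{LHZD26} state only that the $\omega(k)$ are centred, normalized and uncorrelated, but their proofs use \eqref{id}. Uncorrelatedness is not enough. Let $\omega(0)$ equal $0,\sqrt2,-\sqrt2$ with probabilities $\frac12,\frac14,\frac14$, and let $\omega(1)$ be $\omega(0)$ times an independent random sign. For $z(2)=x(2)=v(1)\omega(1)$, the Riccati recursion predicts gain $1$, while $v(1)=\mathbf 1_{\{\omega(0)\ne0\}}$ produces gain $\sqrt2$. We therefore read their results under Assumption~\ref{as}.
\end{rem}

\section{Stochastic Bounded Real Lemma}

In this section $u=0$, and the argument $u$ is omitted.

\begin{defn}
System \eqref{sys} is \emph{stable} if there are $c$ and $q\in(0,1)$ such that $\E|x(k)|^2\le cq^{k-j}|x(j)|^2$ whenever $k\ge j$, $v=0$ and $x(j)$ is deterministic. Its $H_\infty$ norm $\|\LL\|\in[0,\infty]$ is the supremum of $\|z\|$ over adapted $v$ with $\|v\|\le1$, for $x(0)=0$.
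\end{defn}

We begin with a standard lemma of Datko type.

\begin{lem}\label{l1}
The system is stable if and only if (iff) $\|x\|_{j,N}^2\le c|x(j)|^2$ for $v=0$, all $j\le N$ and all deterministic $x(j)$. In that case $\|x\|_{j,N}^2\le c(|x(j)|^2+\|v\|_{j,N}^2)$ for every adapted $v$.
\end{lem}

\begin{proof}
Stability implies the first bound. Conversely, assume that bound, and put $Q^N(N+1)=0$ and
\[
Q^N(k)=I+A^*Q^N(k+1)A+C^*Q^N(k+1)C.
\]
For $v=0$ we have $|x(j)|_{Q^N(j)}^2=\|x\|_{j,N}^2$. Thus $Q^N(k)$ increases strongly to a solution $Q(k)$ of the same recursion, with $I\le Q(k)\le cI$. For $v=0$, the quantity $\E|x(k)|_{Q(k)}^2$ contracts by the factor $1-1/c$ at each step, which proves stability. For general $v$, Young's inequality gives
\[
\E|x(k+1)|^2_{Q(k+1)}\le \E\big[|x(k)|^2_{Q(k)}-\tfrac12|x(k)|^2+c|v(k)|^2\big].
\]
Summation proves the last assertion.
\end{proof}

For a bounded self-adjoint $P$, put
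\[
R_k(P)=\gamma^2I-\overline D^*\overline D-B_1^*PB_1-D_1^*PD_1,\qquad
G_k(P)=\overline D^*\overline C+B_1^*PA+D_1^*PC.
\]
If $R_k(P)$ has a bounded inverse, put $F_k(P)=R_k(P)^{-1}G_k(P)$ and
\[
\Pi_k(P)=A^*PA+C^*PC+\overline C^*\overline C+G_k(P)^*F_k(P).
\]
Completing the square gives
\begin{equation}\label{sq}
\Phi_k^P(x,v)=|x|^2_{\Pi_k(P)}-|v-F_k(P)x|^2_{R_k(P)}.
\end{equation}
Let $J_j^N(x,v)=\|z\|_{j,N}^2-\gamma^2\|v\|_{j,N}^2$ for the trajectory with $x(j)=x$. The next lemma is the necessity part of the finite-horizon lemma of \citet{LHZD26}, with a bound that is uniform in the horizon.

\begin{lem}\label{l2}
Suppose that $\delta=\gamma^2-\|\LL\|^2>0$. For every $N$, the recursion
\[
P^N(N+1)=0,\qquad P^N(k)=\Pi_k(P^N(k+1))
\]
is well defined, $R_k(P^N(k+1))\ge\delta I$, and $|x|^2_{P^N(j)}=\max_vJ_j^N(x,v)$. In particular, $P^N(j)$ is nonnegative, nondecreasing in $N$ and nonincreasing in $\gamma$.
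\end{lem}

\begin{proof}
Suppose that the recursion and the sign bound hold for $j<k\le N$. Start from $x(0)=0$. Take a deterministic $v(j)$, take $v(k)=F_k(P^N(k+1))x(k)$ for $j<k\le N$, and let $v$ vanish at all other times. By \eqref{id} and \eqref{sq},
\[
-|v(j)|^2_{R_j(P^N(j+1))}=J_0^N(0,v)\le-\delta\|v\|^2\le-\delta|v(j)|^2.
\]
This proves the induction step. The same two identities give the maximum formula. Nonnegativity follows by taking $v=0$, and monotonicity in $N$ by extending inputs by zero. Monotonicity in $\gamma$ is clear from the formula.
\end{proof}

Without stability, $P^N(k)$ can be unbounded as $N\to\infty$. A \emph{closed form} is a lower semicontinuous function $p:H\to[0,\infty]$ that is a quadratic form on a linear subspace, not necessarily dense, and equals $\infty$ elsewhere.

\begin{thm}[Bounded Real Lemma without Stability]\label{t1}
We have $\|\LL\|\le\gamma$ iff there are closed forms $p_k$, $k\ge0$, such that for all $x\in H$,
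\begin{equation}\label{form}
p_k(x)=\sup_{v\in V}\big\{p_{k+1}(f_k(x,v))+p_{k+1}(g_k(x,v))+|h_k(x,v)|^2-\gamma^2|v|^2\big\}.
\end{equation}
\end{thm}

\begin{proof}
Sufficiency. Let $x(0)=0$ and $\|v\|<\infty$, and suppose that $\E p_k(x(k))<\infty$. By \eqref{form}, $p_{k+1}(f(k))$ and $p_{k+1}(g(k))$ are integrable. The polar form of $p_{k+1}$ at $(f(k),g(k))$ is $\mathcal F_k$-measurable. Its product with $\omega(k)$ is integrable by the Cauchy--Schwarz inequality, so this product has mean zero. Hence
\[
\E p_{k+1}(x(k+1))+\E|z(k)|^2\le\E p_k(x(k))+\gamma^2\E|v(k)|^2.
\]
Induction from $p_0(0)=0$ and summation give $\|z\|\le\gamma\|v\|$.

Necessity. Let $P^N$ be given by Lemma~\ref{l2} at level $\gamma_N=\gamma+1/(N+1)$, and put $p_k(x)=\sup_{N\ge k}|x|^2_{P^N(k)}$. This is an increasing limit of bounded nonnegative quadratic forms, so it is a closed form. By \eqref{sq}, the forms of $P^N$ satisfy \eqref{form} at level $\gamma_N$. The expression in braces increases with $N$. Interchanging the suprema over $N$ and $v$ proves \eqref{form}.
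\end{proof}

\begin{thm}[Infinite-horizon Stochastic Bounded Real Lemma]\label{t2}
The following are equivalent.
\begin{itemize}
\item[(a)] The system is stable and $\|\LL\|<\gamma$.
\item[(b)] There are $\varepsilon>0$ and a bounded sequence $P(k)\ge0$ such that, for all $k,x,v$,
\begin{equation}\label{lmi}
\Phi_k^{P(k+1)}(x,v)+\varepsilon(|x|^2+|v|^2)\le|x|^2_{P(k)}.
\end{equation}
\item[(c)] There are $\varepsilon>0$ and a bounded sequence $P(k)\ge0$ such that
\begin{equation}\label{ric}
P(k)=\Pi_k(P(k+1)),\qquad R_k(P(k+1))\ge\varepsilon I,\qquad k\ge0,
\end{equation}
and the system with coefficients $A+B_1F$, $C+D_1F$ is stable, where $F(k)=F_k(P(k+1))$.
\end{itemize}
The solution in (c) is unique, and $0\le P(k)-P^N(k)\le cq^{N-k}I$ for some $q\in(0,1)$ and all $N\ge k$. For time-invariant coefficients, this solution is constant.
\end{thm}

\begin{proof}
(a)$\Rightarrow$(c). By superposition and Lemma~\ref{l1},
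\begin{equation}\label{coer}
J_j^N(x,v)\le(c|x|+\|\LL\|\,\|v\|_{j,N})^2-\gamma^2\|v\|_{j,N}^2
\le c|x|^2-\tfrac\delta2\|v\|_{j,N}^2.
\end{equation}
Thus $P^N(k)$ increases strongly to a bounded sequence $P(k)$. The operators $R_k(P^N(k+1))$ are at least $\delta I$, so their inverses converge strongly too. This gives \eqref{ric}, and the uniformly bounded gains $F_k(P^N(k+1))$ converge strongly to $F(k)$.

The maximum of $J_j^N(x,\cdot)$ is nonnegative. By \eqref{coer}, its maximizer satisfies $\|v^N\|_{j,N}^2\le c|x|^2$. By induction on $k$ and dominated convergence, $v^N(k)$ converges in mean square to the input generated by $v=Fx$. This input therefore has energy at most $c|x|^2$. By Lemma~\ref{l1}, so does its state trajectory. Lemma~\ref{l1}, now applied to the feedback system, shows that the latter is stable.

(c)$\Rightarrow$(a). Put $w=v-Fx$. Identities \eqref{id} and \eqref{sq}, and Lemma~\ref{l1} for the feedback system, give
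\begin{align*}
\|z\|_{j,N}^2+\varepsilon\|w\|_{j,N}^2&\le\gamma^2\|v\|_{j,N}^2+|x(j)|^2_{P(j)},\\
\|x\|_{j,N}^2+\|v\|_{j,N}^2&\le c(|x(j)|^2+\|w\|_{j,N}^2).
\end{align*}
Taking $v=0$ proves stability. Taking $j=0$ and $x(0)=0$ gives $\|z\|^2\le(\gamma^2-\varepsilon/c)\|v\|^2$.

(a)$\Rightarrow$(b). By Lemma~\ref{l1}, (a) still holds for the enlarged output $(z,\eta x,\eta v)$ if $\eta>0$ is small. The solution in (c) for that output satisfies \eqref{lmi} with $\varepsilon=\eta^2$.

(b)$\Rightarrow$(a). Summation gives
$\|z\|_{j,N}^2+\varepsilon(\|x\|_{j,N}^2+\|v\|_{j,N}^2)\le\gamma^2\|v\|_{j,N}^2+|x(j)|_{P(j)}^2$,
and Lemma~\ref{l1} applies.

Finally, let $P$ be as in (c). If $\|v\|<\infty$, then $\E|x(k)|^2\to0$, and the input $v=Fx$ has finite norm. Hence \eqref{id} and \eqref{sq} give $|x|^2_{P(j)}=\max_vJ_j^\infty(x,v)$, which proves uniqueness. Along $v=Fx$,
\[
|x|^2_{P^N(j)}\ge J_j^N(x,v)=|x|^2_{P(j)}-\E|x(N+1)|^2_{P(N+1)},
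\]
which gives the rate. For time-invariant coefficients, $P(\cdot+1)$ also satisfies (c), so it equals $P$.
\end{proof}

\begin{rem}
Let all coefficients vanish for $k>N$. Both stability requirements then hold automatically, and $P(k)=0$ for $k>N$. The equivalence (a)$\Leftrightarrow$(c) becomes the bounded real lemma of \citet{LHZD26}, with $P=-Y^\gamma$ and without their assumption $\overline D^*\overline C=0$.
\end{rem}

\begin{rem}
By Young's inequality, \eqref{lmi} tolerates arbitrary perturbations $a,b\in H$ and $w\in Z$:
\begin{multline}\label{pert}
|f_k(x,v)+a|^2_{P(k+1)}+|g_k(x,v)+b|^2_{P(k+1)}+|h_k(x,v)+w|^2+\tfrac\varepsilon2(|x|^2+|v|^2)\\
\le|x|^2_{P(k)}+\gamma^2|v|^2+c(|a|^2+|b|^2+|w|^2).
\end{multline}
Taking $v=0$ in \eqref{lmi} also shows that $P(k)\ge\varepsilon I$.
\end{rem}

\begin{exmp}
Unbounded forms are needed in Theorem~\ref{t1}. On $H=V=Z=\ell^2$, let $z=x$ and $x_i(k+1)=a_ix_i(k)+(1-a_i)v_i(k)$, where $a_i=i/(i+1)$. Each coordinate is a convolution with a probability sequence, so $\|\LL\|\le1$. Taking $v=0$ in \eqref{form} shows that $p_0$ is at least $1/(1-a_i^2)$ on the $i$th unit vector, whatever $\gamma$ is.
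\end{exmp}

\section{Measurement Feedback $H_\infty$ Control}

We return to \eqref{sys} with control. A \emph{linear controller} has the form
\begin{equation}\label{ctrl}
\xi(k+1)=A_c(k)\xi(k)+B_c(k)y(k),\qquad u(k)=C_c(k)\xi(k)+D_c(k)y(k),\qquad \xi(0)=0,
\end{equation}
with $\xi$ in some Hilbert space and with bounded coefficient sequences. A special case is a \emph{finite-window law}
\begin{equation}\label{win}
u(k)=\sum_{i=0}^m\alpha_i(k)y(k-i)+\sum_{i=1}^m\beta_i(k)u(k-i).
\end{equation}
Its state is the register of the last $m$ values of $(y,u)$, of dimension $m(\dim W+\dim U)$.

\begin{defn}
A linear controller is \emph{$\gamma$-admissible} if the closed loop, with state $\chi=(x,\xi)$, is stable and has $H_\infty$ norm less than $\gamma$.
\end{defn}

By Theorem~\ref{t2}(b), this property does not depend on the choice of white noise.

A \emph{causal controller} is any sequence of Borel maps $u(k)=\mu_k(y(0),\dots,y(k))$. It need not have a state, so we express internal stability as tolerance of state errors $d$ and measurement errors $n$. Replace the first and last equations of \eqref{sys} by
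\begin{equation}\label{exp}
\begin{gathered}
x(0)=d(0),\qquad x(k+1)=f(k)+e(k)+d(k+1),\\
y(k)=C_y(k)x(k)+D_y(k)v(k)+n(k).
\end{gathered}
\end{equation}

\begin{defn}\label{drob}
An \emph{experiment} consists of a filtered probability space and square-integrable inputs for \eqref{exp}, such that $v,d,n$ are adapted, $e(k)$ is $\mathcal F_{k+1}$-measurable, and $\E[e(k)|\mathcal F_k]=0$. It is \emph{consistent} if
\begin{equation}\label{cons}
\E\langle e(k),a\rangle^2\le\E\langle g(k),a\rangle^2\qquad\text{for all }a\in H,\ k\ge0.
\end{equation}
A causal controller is \emph{$\gamma$-robust} if there are $\varepsilon,M>0$ such that
\begin{equation}\label{rob}
\|z\|^2+\varepsilon(\|x\|^2+\|v\|^2+\|u\|^2)\le\gamma^2\|v\|^2+M(\|d\|^2+\|n\|^2)
\end{equation}
in every consistent experiment in which $v,d,n$ have finite norm.
\end{defn}

For square-integrable $g(k)$, condition \eqref{cons} reads $\Cov e(k)\le\Cov g(k)$. The multiplicative term $e(k)=g(k)\omega(k)$ satisfies it with equality. Thus Definition~\ref{drob} retains only the conditional mean of that term and a bound on its covariance.

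\begin{thm}[Bounded Real Lemma for Measurement Feedback]\label{t3}
The following are equivalent.
\begin{itemize}
\item[(a)] There is a $\gamma$-admissible linear controller.
\item[(b)] There is a $\gamma$-robust causal controller.
\item[(c)] There are $\varepsilon>0$ and bounded sequences $0\le X(k)\le Y(k)$ such that, for all $k,x,v$,
\begin{align}
\min_{u\in U}\big\{\Phi_k^{X(k+1),Y(k+1)}(x,v,u)+\varepsilon|u|^2\big\}+\varepsilon(|x|^2+|v|^2)&\le|x|^2_{X(k)},\label{X}\\
\Phi_k^{Y(k+1)}(x,v,0)-\varepsilon^{-1}|C_y(k)x+D_y(k)v|^2+\varepsilon(|x|^2+|v|^2)&\le|x|^2_{Y(k)}.\label{Y}
\end{align}
\item[(d)] There is a $\gamma$-admissible finite-window law.
\end{itemize}
Every $\gamma$-admissible linear controller is $\gamma$-robust. The controller in (a) can be chosen with state space $H$.
\end{thm}

The proof uses two facts about bounded operators between Hilbert spaces.
\begin{itemize}
\item \citet{Dou66}: if $|Ta|\le|Sa|$ for all $a$, then $T=QS$ for a contraction $Q$ whose range lies in the closure of the range of $T$.
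\item \citet{Par78}: let $\mathcal N$ be a closed subspace of the domain of $T$, and let $\pi$ be an orthogonal projection in its target space. If $T|_{\mathcal N}$ and $\pi T$ are contractions, then some contraction $T'$ satisfies $T'|_{\mathcal N}=T|_{\mathcal N}$ and $\pi T'=\pi T$.
\end{itemize}

\begin{proof}
The implication (d)$\Rightarrow$(a) is immediate, and (b)$\Rightarrow$(c) is proved in the Appendix.

\medskip
(a)$\Rightarrow$(b). Let $P$ satisfy \eqref{lmi} for the closed loop, whose coefficient maps we denote by $f^{cl},g^{cl},h^{cl}$. In a consistent experiment, put $\chi'(k+1)=\chi(k+1)-(d(k+1),0)$. Then
\[
\chi'(k+1)=f^{cl}+a+(e(k),0),\qquad (g(k),0)=g^{cl}+b,\qquad z(k)=h^{cl}+w,
\]
where $a,b,w$ are uniformly bounded linear images of $n(k)$. Orthogonality and \eqref{cons} give
\[
\E|\chi'(k+1)|^2_{P(k+1)}\le\E|f^{cl}+a|^2_{P(k+1)}+\E|g^{cl}+b|^2_{P(k+1)}.
\]
The right side is at most $c\,\E(|\chi(k)|^2+|v(k)|^2+|n(k)|^2)$. We may therefore restore $d(k+1)$ by Young's inequality. Together with \eqref{pert}, this yields
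\begin{multline*}
\E\big[|\chi(k+1)|^2_{P(k+1)}+|z(k)|^2+\tfrac\varepsilon4(|\chi(k)|^2+|v(k)|^2)\big]\\
\le\E\big[|\chi(k)|^2_{P(k)}+\gamma^2|v(k)|^2+c|n(k)|^2+c|d(k+1)|^2\big].
\end{multline*}
Summing, and using $|u|^2\le c(|\chi|^2+|v|^2+|n|^2)$, proves \eqref{rob} with a smaller $\varepsilon$.

\medskip
(c)$\Rightarrow$(a). Add a small positive multiple of $I$ to $Y$ and then decrease $\varepsilon$. This preserves \eqref{X}--\eqref{Y}, so we may assume $\Delta(k)=Y(k)-X(k)\ge\varepsilon I$. Taking $v=0$ in \eqref{X} gives $X(k)\ge\varepsilon I$.

Fix $k$. On the vectors $s=(x,\xi,v,n)\in H\times H\times V\times W$, use the Hilbert norm
\[
|s|_k^2=|x|^2_{X(k)}+|x-\xi|^2_{\Delta(k)}+\gamma^2|v|^2+\varepsilon^{-1}|n|^2.
\]
It is equivalent to the product norm, uniformly in $k$. For $t=(u,\xi^+)\in U\times H$, put
\begin{multline}\label{out}
|Ts+St|^2=|f_k|^2_{X(k+1)}+|f_k-\xi^+|^2_{\Delta(k+1)}+|g_k|^2_{Y(k+1)}+|h_k|^2\\
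+\tfrac\varepsilon2(|x|^2+|x-\xi|^2+|v|^2+|u|^2).
\end{multline}
Here $f_k,g_k,h_k$ are evaluated at $(x,v,u)$, and $Ts+St$ is the column of the eight vectors whose squared norms appear on the right. The operators $T,S$ are uniformly bounded. Also $S$ is uniformly bounded below, since $|St|^2\ge\frac\varepsilon2|u|^2+\varepsilon|B_2u-\xi^+|^2$. Let $\pi$ be the projection onto the orthogonal complement of its range. The controller sees $Os=(\xi,C_yx+D_yv+n)$, and $O$ has the uniformly bounded right inverse $(\xi,y)\mapsto(0,\xi,0,y)$.

Choose $u$ as in \eqref{X} and $\xi^+=f_k$. Then \eqref{out} is at most $|s|_k^2$, so $\pi T$ is a contraction. If $Os=0$, then $\xi=0$ and $n=-C_yx-D_yv$, and \eqref{Y} gives $|Ts|\le|s|_k$. Parrott's theorem provides a contraction $T'$ such that $T'-T$ vanishes on $\ker O$ and has range in the range of $S$. Consequently,
\[
T'=T+SK(k)O
\]
for a bounded sequence $K(k)$.

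Define the controller by $(u(k),\xi(k+1))=K(k)(\xi(k),y(k))$, and put
\[
|(x,\xi)|^2_{P(k)}=|x|^2_{X(k)}+|x-\xi|^2_{\Delta(k)}.
\]
The closed-loop noise coefficient is $(g_k,0)$, and $|(g_k,0)|^2_{P(k+1)}=|g_k|^2_{Y(k+1)}$. Hence $|T's|\le|s|_k$ with $n=0$ gives \eqref{lmi} for the closed loop, with a smaller $\varepsilon$. Theorem~\ref{t2} proves (a).

\medskip
(a)$\Rightarrow$(d). Let $P$ satisfy \eqref{lmi} for the closed loop, and now let $\Delta(k)\ge\varepsilon I$ be its $\xi\xi$ block. Apply \eqref{pert} at the state $(0,\xi)$, with $v=0$, $a=(-B_2C_c\xi,0)$, $b=0$ and $w=0$. For some $\rho\in(0,1)$ and $c_0>0$, we obtain
\[
|A_c\xi|^2_{\Delta(k+1)}\le\rho^2|\xi|^2_{\Delta(k)}+c_0^2|C_c\xi|^2.
\]
By Douglas' lemma there are contractions $Q_1(k),Q_2(k)$ such that $A_c=A_0+LC_c$, where
\[
A_0(k)=\rho\,\Delta(k+1)^{-1/2}Q_1(k)\Delta(k)^{1/2},\qquad L(k)=c_0\Delta(k+1)^{-1/2}Q_2(k).
\]
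A product of $i$ consecutive operators $A_0$ has norm at most $c\rho^i$. The controller satisfies
\begin{equation}\label{obs}
\xi(k+1)=A_0\xi(k)+(B_c-LD_c)y(k)+Lu(k).
\end{equation}
With $\sigma=(y,u)$, iteration gives
\begin{equation}\label{ker}
\xi(k)=\sum_{i\ge1}\Psi_i(k)\sigma(k-i),\qquad\|\Psi_i(k)\|\le c\rho^i,
\end{equation}
where $\Psi_i(k)=0$ for $i>k$. Consider the finite-window law
\[
u(k)=D_cy(k)+C_c\sum_{i=1}^m\Psi_i(k)\sigma(k-i).
\]

Start its closed loop at time $j$ from $x(j)$ and an arbitrary register $\zeta$, and put $\sigma=0$ before time $j-m$. For $k\ge j$, define $\xi(k)$ by \eqref{ker}. Then \eqref{obs} holds, $|\xi(j)|\le c|\zeta|$, and
\begin{gather*}
u(k)=C_c\xi(k)+D_cy(k)+\tau(k),\qquad \xi(k+1)=A_c\xi(k)+B_cy(k)+L\tau(k),\\
\tau(k)=-C_c\sum_{i>m}\Psi_i(k)\sigma(k-i).
\end{gather*}
So $\chi=(x,\xi)$ follows the original closed loop, perturbed by $\tau$. With constants independent of $m$, the convolution inequality gives
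\[
\|\tau\|_{j,N}^2\le c\rho^{2m}(|\zeta|^2+\|\sigma\|_{j,N}^2),
\qquad\text{while}\qquad
|\sigma|^2\le c(|\chi|^2+|v|^2+|\tau|^2).
\]
For large $m$ it follows that $\|\tau\|_{j,N}^2\le c\rho^{2m}(|\zeta|^2+\|\chi\|_{j,N}^2+\|v\|_{j,N}^2)$. Summing \eqref{pert}, and increasing $m$ if necessary, gives
\[
\|z\|_{j,N}^2+\tfrac\varepsilon4(\|\chi\|_{j,N}^2+\|v\|_{j,N}^2)\le\gamma^2\|v\|_{j,N}^2+c(|x(j)|^2+|\zeta|^2).
\]
Zero initial data give the strict gain bound. For $v=0$, the energies of $x$, of $\sigma$ and hence of the register are bounded by a constant times $|x(j)|^2+|\zeta|^2$. Lemma~\ref{l1} gives stability.
\end{proof}

\begin{rem}
For $U=\{0\}$, condition (c) is equivalent to Theorem~\ref{t2}(b), and one may take $X=Y=P$. In general, $X$ measures the cost of a state that the controller knows, and $Y$ that of a state it does not know. Fresh noise is unknown to the controller, which is why $Y$ enters \eqref{X}.
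\end{rem}

\begin{cor}\label{c1}
Let the plant be time-invariant, and let $U$ and $W$ be finite-dimensional. If a $\gamma$-robust causal controller exists, then so does a $\gamma$-admissible law \eqref{win} with periodic matrix coefficients.
\end{cor}

\begin{proof}
Take a law as in Theorem~\ref{t3}(d). Its coefficients form a bounded sequence $\theta(k)$ in a finite-dimensional space. For small $\eta>0$, let $P$ and $P^N$ be the Riccati solutions for the closed loop with output $(z,\eta\chi,\eta v)$. Then \eqref{lmi} holds with $\varepsilon=\eta^2$. By Theorem~\ref{t2}, there is $\ell$ such that $\|P(k)-P^{k+\ell}(k)\|\le\eta^2/8$ for all $k$.

The operator $P^{k+\ell}(k)$ is a fixed function of the block $(\theta(k),\dots,\theta(k+\ell))$. This function is Lipschitz on the blocks that occur, because all operators and inverses in the recursion are uniformly bounded. By compactness, there are $k_1<k_2$ with $\|P(k_1)-P(k_2)\|\le\eta^2/2$. Replace $P(k_1)$ by $P(k_2)$, and repeat the values of $\theta$ and $P$ on $[k_1,k_2)$ periodically. Inequality \eqref{lmi} then holds with $\varepsilon=\eta^2/2$.
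\end{proof}

\begin{exmp}\label{e2}
The period cannot always be one. Let the $\omega(k)$ be independent random signs, and let
\[
x(k+1)=\omega(k)\,(3x_1(k)+x_2(k),\,u(k)),\qquad y=x_1,\qquad z=0.
\]
Put $M_\kappa=\left(\begin{smallmatrix}3&1\\ \kappa&0\end{smallmatrix}\right)$. Under a time-invariant controller \eqref{ctrl}, $\xi(k)$ does not involve $\omega(k-1)$. For deterministic $x(0)$, induction therefore gives
\[
\E[\omega(0)\cdots\omega(k-1)x(k)]=M_{D_c}^k\,x(0).
\]
Since $\tr M_{D_c}=3$, the closed loop is unstable. In contrast, static gains alternating between $-9$ and $0$ stabilize the plant, because $M_0M_{-9}$ is nilpotent. Constant $X,Y$ in Theorem~\ref{t3} would produce a time-invariant controller, so their time dependence is necessary here.
\end{exmp}

\begin{exmp}\label{e3}
In Theorem~\ref{t3}(b), the experiments cannot be restricted to $e(k)=g(k)\omega(k)$. Take $H=\mathbb R^3$ and $U=V=W=Z=\mathbb R^2$. Let all coefficients vanish except those in
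\[
y(0)=v(0),\quad g_0=(u_1,v_1,v_2),\quad y(1)=(x_1(1),0),\quad z(1)=u(1)-(x_2(1),x_3(1)).
\]
Given a linear controller, choose a deterministic unit vector $v(0)$ for which $u_1(0)=0$. Then $y(1)=0$, so $u(1)$ is deterministic and $\E|z(1)|^2\ge1$. Hence the conditions of Theorem~\ref{t3} fail for $\gamma\le1$.

Now take $u(0)=(|y(0)|,0)$ and $u(1)=y_1(1)\,y(0)/|y(0)|$, with $u(1)=0$ if $y(0)=0$, and $u=0$ afterwards. In \eqref{exp} with $e=g\omega$,
\[
|z(1)|\le|\omega(0)|\,|n(0)|+2|d(1)|+|n(1)|,
\]
and $\|x\|^2+\|u\|^2\le c(\|v\|^2+\|d\|^2+\|n\|^2)$. For every $\gamma>0$, inequality \eqref{rob} therefore holds in all these experiments, with suitable $\varepsilon,M$. This controller uses its first input to probe $\omega(0)$, which exploits more than the covariance of the noise term.
\end{exmp}

\section{State Feedback $H_\infty$ Control}

Let $y=x$. In this case nonlinear controllers gain nothing, even for a fixed noise. Put $\mathbf B=(B_1\ B_2)$, $\mathbf D=(D_1\ D_2)$ and $\mathbf G=(\overline D\ \overline G)$. For $\eta>0$, define
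\begin{align*}
\mathcal R_k(P)&=\mathbf B^*P\mathbf B+\mathbf D^*P\mathbf D+\mathbf G^*\mathbf G+\operatorname{diag}((\eta-\gamma^2)I,\eta I),\\
\mathcal G_k(P)&=\mathbf B^*PA+\mathbf D^*PC+\mathbf G^*\overline C,\\
\Pi_k^\eta(P)&=A^*PA+C^*PC+\overline C^*\overline C+\eta I-\mathcal G_k(P)^*\mathcal R_k(P)^{-1}\mathcal G_k(P).
\end{align*}
Suppose that $P\ge0$ and $R_k(P)\ge2\eta I$. The diagonal blocks of $\mathcal R_k(P)$ are then at most $-\eta I$ and at least $\eta I$, respectively. Pairing $\mathcal R_k(P)(v,u)$ with $(-v,u)$ shows that this self-adjoint operator has an inverse of norm at most $1/\eta$. The form
\[
\widehat\Phi_k^P(x,v,u)=\Phi_k^P(x,v,u)+\eta(|x|^2+|v|^2+|u|^2)
\]
is concave in $v$ and convex in $u$. Its saddle point is $(v,u)=-\mathcal R_k(P)^{-1}\mathcal G_k(P)x$. Its saddle value is $|x|^2_{\Pi_k^\eta(P)}$, which is therefore monotone in $P$.

\begin{thm}[State Feedback $H_\infty$ Control]\label{t4}
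Fix a white noise $\omega$. The following are equivalent.
\begin{itemize}
\item[(a)] For \eqref{exp} with $e(k)=g(k)\omega(k)$ and $n=0$, some causal controller and some $\varepsilon,M>0$ satisfy \eqref{rob} for all adapted $v,d$ of finite norm.
\item[(b)] For some $\eta>0$ there is a bounded sequence $P(k)\ge0$ with
\[
P(k)=\Pi_k^\eta(P(k+1)),\qquad R_k(P(k+1))\ge2\eta I,\qquad k\ge0.
\]
\item[(c)] Some static feedback $u(k)=K(k)x(k)$ is $\gamma$-admissible.
\end{itemize}
One may take $K(k)$ to be the $U$ component of $-\mathcal R_k(P(k+1))^{-1}\mathcal G_k(P(k+1))$. For a time-invariant plant, $P$ and $K$ can be chosen constant.
\end{thm}

\begin{proof}
If (b) holds, the saddle inequality $\widehat\Phi_k^{P(k+1)}(x,v,K(k)x)\le|x|^2_{P(k)}$ is \eqref{lmi} for the closed loop. This proves (c). Theorem~\ref{t3} gives (c)$\Rightarrow$(a).

Assume (a), and put $\eta=\varepsilon/2$ and $P^N(N+1)=0$. Zero inputs in \eqref{rob} show that $\mu_k(0,\dots,0)=0$. Suppose that $P^N(j)\ge0$ satisfies the relations in (b) for $k<j\le N$, and let $F(j)x$ be the $V$ component of the saddle point. Apply deterministic inputs $d(k)=x$ and $v(k)=v$, then $v(j)=F(j)x(j)$ for $k<j\le N$, with all other inputs zero. The signals are square-integrable, by induction and \eqref{rob} for truncated inputs.

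The control at time $k$ is $u_x=\mu_k(0,\dots,0,x)$, which does not depend on $v$. For $k<j\le N$ and all $x',u'$, we have $\widehat\Phi_j^{P^N(j+1)}(x',F(j)x',u')\ge|x'|^2_{P^N(j)}$. Hence \eqref{id} and \eqref{rob} give
\[
\widehat\Phi_k^{P^N(k+1)}(x,v,u_x)+\eta|v|^2\le M|x|^2.
\]
For $x=0$, this says $R_k(P^N(k+1))\ge2\eta I$. So $P^N(k)=\Pi_k^\eta(P^N(k+1))$ is defined, and
\[
0\le\min_u\widehat\Phi_k^{P^N(k+1)}(x,0,u)\le|x|^2_{P^N(k)}\le\max_v\widehat\Phi_k^{P^N(k+1)}(x,v,u_x)\le M|x|^2.
\]
By monotonicity, $P^N(k)$ increases strongly to a limit $P(k)$. The inverses in the recursion are uniformly bounded, so $P$ satisfies (b). For a time-invariant plant, $P^{N+1}(k+1)=P^N(k)$, and $P$ is constant.
\end{proof}

\section{Conclusion}

For bounded coefficients and white noise, the stochastic bounded real lemma and state feedback $H_\infty$ control in Hilbert spaces have been extended to the infinite horizon. This answers the question of \citet{LHZD26} for these two problems. Measurement feedback has been characterized by two operator inequalities, which govern linear controllers, finite-window laws, and all causal controllers that are robust in the sense of Definition~\ref{drob}. No algorithm for solving these inequalities is claimed. The mixed $H_2/H_\infty$ problem is not treated here, nor is the best nonlinear measurement feedback for one known noise law, which by Example~\ref{e3} needs a different criterion.

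\section*{Appendix}

\noindent\textbf{PROOF OF THEOREM \ref{t3}, (b)$\Rightarrow$(c).}
Fix a $\gamma$-robust controller with constants $\varepsilon,M$, and put $\eta=\varepsilon/2$. Call an experiment \emph{finite} if $v,d,n,e$ vanish from some deterministic time on. It need not be consistent. Moving $e(k)$ into $d(k+1)$ makes it consistent without changing the trajectory. By \eqref{rob}, the signals $x,u,z,g$ therefore have finite norm in every finite experiment. In particular, zero inputs produce zero signals.

\medskip\noindent\textbf{Step 1: multipliers for the covariance constraint.}
For a finite experiment, put
\begin{align*}
J&=\|z\|^2+\varepsilon(\|x\|^2+\|v\|^2+\|u\|^2)-\gamma^2\|v\|^2-2M\|d\|^2-M\|n\|^2,\\
\Gamma_k&=\Cov e(k)-\Cov g(k).
\end{align*}
The sequence $\Gamma$ lies in the space $\mathcal T$ of self-adjoint sequences with summable trace norms. Let $\Gamma_k^+$ be the positive part of $\Gamma_k$. We claim that
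\begin{equation}\label{pen}
J\le\varphi(\Gamma):=2M\sum_k\tr\Gamma_k^+.
\end{equation}

Fix $k$, and put $\Lambda_1=\Cov g(k)$ and $\Lambda_2=\Gamma_k^+$, so that $\Cov e(k)\le\Lambda_1+\Lambda_2$. Define $T:H\to L^2$ by $Ta=\langle e(k),a\rangle$. Douglas' lemma gives
\[
T=Q_1\Lambda_1^{1/2}+Q_2\Lambda_2^{1/2},
\]
with contractions $Q_i$ whose ranges lie in the closure of the range of $T$. That closure consists of $\mathcal F_{k+1}$-measurable variables with conditional mean zero. Each $Q_i\Lambda_i^{1/2}$ is Hilbert--Schmidt, so it has the form $a\mapsto\langle e_i(k),a\rangle$ for a square-integrable $e_i(k)$. Thus $e(k)=e_1(k)+e_2(k)$, both terms are martingale differences, and $\Cov e_i(k)\le\Lambda_i$.

Use $e_1(k)$ as the noise and $d(k+1)+e_2(k)$ as the state error. The trajectory is unchanged, and the new experiment is consistent. Inequality \eqref{rob} gives $J\le2M\|e_2\|^2$, which proves \eqref{pen}.

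The set of all pairs $(J,\Gamma)$ is convex. Indeed, two experiments can be run on the disjoint union of their probability spaces, with the choice between them made by an $\mathcal F_0$-measurable coin. Also, $\varphi$ is sublinear, since $\tr\Gamma_k^+=\sup_{0\le S\le I}\tr(S\Gamma_k)$.

We use the Mazur--Orlicz theorem (see \citealp{Sim08}): a sublinear function on a real vector space dominates a linear function that has the same infimum on a given nonempty convex set. Apply it to $(J,\Gamma)\mapsto\varphi(\Gamma)-J$ on $\mathbb R\times\mathcal T$. Every linear minorant has the form $\lambda(\Gamma)-J$ with $\lambda\le\varphi$. So there is a linear $\lambda\le\varphi$ with $J\le\lambda(\Gamma)$ in every finite experiment. This functional is continuous on $\mathcal T$, and hence $\lambda(\Gamma)=\sum_k\tr(S_k\Gamma_k)$ with $S_k$ self-adjoint. Testing $\lambda\le\varphi$ on $\pm a\otimes a$ gives $0\le S_k\le2MI$.

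Put $S_{-1}=2MI$ and
\[
\ell_k(x,v,u)=|h_k(x,v,u)|^2+|g_k(x,v,u)|^2_{S_k}-\gamma^2|v|^2+\eta(|x|^2+|v|^2+|u|^2).
\]
In a finite experiment with $v(k)=0$ and $n(k)=0$ for $k>N$, dropping nonnegative terms from $J\le\lambda(\Gamma)$ gives
\begin{equation}\label{star}
\sum_{k=0}^N\E\big[\ell_k(x(k),v(k),u(k))+\eta|v(k)|^2-M|n(k)|^2\big]
\le2M\|d\|^2+\sum_{k\ge0}\E|e(k)|^2_{S_k}.
\end{equation}

\medskip\noindent\textbf{Step 2: construction of $X$.}
Put $X^N(N+1)=0$. We construct, backwards in time, operators $0\le X^N(j)\le2MI$ and bounded operators $F^N(j)$ such that for all $x,u$,
\begin{equation}\label{guar}
\ell_j(x,F^N(j)x,u)+|f_j(x,F^N(j)x,u)|^2_{X^N(j+1)}\ge|x|^2_{X^N(j)}.
\end{equation}
Suppose that this is done for $k<j\le N$. The function
\[
\psi(x,v)=\min_u\big\{\ell_k(x,v,u)+|f_k(x,v,u)|^2_{X^N(k+1)}\big\}
\]
is a bounded quadratic form, namely the Schur complement of a block that is at least $\eta I$. Run the deterministic experiment with $d(k)=x$, $v(k)=v$ and $v(j)=F^N(j)x(j)$ for $k<j\le N$, all other inputs being zero. By \eqref{star} and \eqref{guar},
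\[
\psi(x,v)+\eta|v|^2\le2M|x|^2.
\]
So $\psi$ is uniformly concave in $v$, and its maximizer is a bounded linear function $F^N(k)x$. Define $|x|^2_{X^N(k)}=\max_v\psi(x,v)$. This lies between $\psi(x,0)\ge0$ and $2M|x|^2$, and \eqref{guar} holds at time $k$.

The recursion is monotone, so $X^N(k)$ increases strongly to some $X(k)\le2MI$. The Schur complements converge strongly because their $u$ blocks are uniformly positive. Therefore, for all $x,v$,
\begin{equation}\label{Xlim}
\min_u\big\{\ell_k(x,v,u)+|f_k(x,v,u)|^2_{X(k+1)}\big\}\le|x|^2_{X(k)}.
\end{equation}

\medskip\noindent\textbf{Step 3: an inequality for covariance flows.}
For $s=(x,v)$, put $\iota s=x$ and $T_ks=f_k(x,v,0)$. Define a self-adjoint operator $L_k$ on $H\times V$ by
\[
\langle L_ks,s\rangle=\ell_k(x,v,0)-M|C_y(k)x+D_y(k)v|^2.
\]
A \emph{flow} is a finitely supported sequence $(\Sigma_k,\Theta_k,\Upsilon_k)_{k\ge0}$ of nonnegative finite-rank operators, with $\Sigma_k$ on $H\times V$ and $\Theta_k,\Upsilon_k$ on $H$. These will be the covariances of a hidden signal, of fresh noise, and of a signal revealed to the controller. The \emph{defect} of the flow is the sequence
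\[
\Theta_k+T_{k-1}\Sigma_{k-1}T_{k-1}^*-\iota\Sigma_k\iota^*-\Upsilon_k,\qquad k\ge0,
\]
where the second term is absent for $k=0$. Its \emph{price} is
\[
\sum_{k\ge0}\big[\tr(S_{k-1}\Theta_k)-\tr(X(k)\Upsilon_k)-\tr(L_k\Sigma_k)\big].
\]

\emph{Claim: a flow with zero defect has nonnegative price.}

Choose $N$ so that the flow vanishes after time $N$. We construct centred Gaussian vectors $\tilde s(k)=(\tilde x(k),\tilde v(k))$ and $r(k)$, for $0\le k\le N$, with covariances $\Sigma_k$ and $\Upsilon_k$. All of them take values in finite-dimensional subspaces.

At stage $k$, draw a centred Gaussian $b(k)$ with covariance $\Theta_k$, independently of the past. Put $a(k)=T_{k-1}\tilde s(k-1)+b(k)$, with $a(0)=b(0)$. Let $s',r'$ be independent centred Gaussians with covariances $\Sigma_k,\Upsilon_k$. Since the defect is zero, $a(k)$ has the law of $\iota s'+r'$. Using fresh randomness, draw $(\tilde s(k),r(k))$ from the conditional law of $(s',r')$ given $\iota s'+r'=a(k)$. This pair has the law of $(s',r')$, and
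\begin{equation}\label{split}
\tilde x(k)+r(k)=a(k).
\end{equation}
The pair is a function of $\tilde s(k-1)$ and fresh variables. If $\tilde s(k-1)$ is independent of $(r(0),\dots,r(k-1))$, then so is the pair. Its two components are also independent of each other. By induction,
\begin{equation}\label{ind}
\tilde s(k)\ \text{is independent of}\ (r(0),\dots,r(k)).
\end{equation}

Let $\mathcal F_k$ be generated by all variables drawn up to stage $k$. Put $d(0)=b(0)$ and $e(k)=b(k+1)$ for $k<N$. For $k\le N$, define recursively
\begin{gather*}
\hat x(k)=x(k)-\tilde x(k),\qquad \hat v(k)=F^N(k)\hat x(k),\\
v(k)=\hat v(k)+\tilde v(k),\qquad n(k)=-C_y\tilde x(k)-D_y\tilde v(k).
\end{gather*}
All remaining inputs are zero. If the inputs up to time $k$ are square-integrable, then so is $u(k)$, as one sees by truncating the experiment. By induction, we have defined a finite experiment. From \eqref{split},
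\begin{gather*}
\hat x(0)=r(0),\qquad \hat x(k+1)=f_k(\hat x(k),\hat v(k),u(k))+r(k+1)\quad(k<N),\\
y(k)=C_y\hat x(k)+D_y\hat v(k)\quad(k\le N).
\end{gather*}
Thus $\hat x(k),\hat v(k),u(k)$ are functions of $r(0),\dots,r(k)$ alone, whatever the controller is. By \eqref{ind}, the cross terms with $\tilde s(k)$ have mean zero, so
\[
\E\big[\ell_k(x(k),v(k),u(k))-M|n(k)|^2\big]=\E\,\ell_k(\hat x(k),\hat v(k),u(k))+\tr(L_k\Sigma_k).
\]
The vector $r(k+1)$ is centred and independent of $r(0),\dots,r(k)$. Hence \eqref{guar} gives
\[
\E\,\ell_k(\hat x(k),\hat v(k),u(k))\ge\E|\hat x(k)|^2_{X^N(k)}-\E|\hat x(k+1)|^2_{X^N(k+1)}+\tr(X^N(k+1)\Upsilon_{k+1}),
\]
where the last two terms are zero for $k=N$. Summing and applying \eqref{star}, we obtain
\[
\sum_k\big[\tr(X^N(k)\Upsilon_k)+\tr(L_k\Sigma_k)\big]\le\sum_k\tr(S_{k-1}\Theta_k).
\]
Letting $N\to\infty$ proves the claim.

\medskip\noindent\textbf{Step 4: construction of $Y$.}
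Let $\mathcal D$ be the vector space of finitely supported sequences of finite-rank self-adjoint operators on $H$. Every $\Gamma\in\mathcal D$ is the defect of a flow, for instance of $(0,\Gamma_k^+,\Gamma_k^+-\Gamma_k)$. Let $p(\Gamma)$ be the infimum of the prices of all flows with defect $\Gamma$.

Flows form a convex cone, on which defect and price are linear. Adding a fixed flow with defect $-\Gamma$ and using the claim shows that $p(\Gamma)>-\infty$. Thus $p$ is a real-valued sublinear function. By the Hahn--Banach theorem, it dominates a linear functional $\lambda'$ on $\mathcal D$.

Evaluate $\lambda'$ on the sequence equal to $a\otimes a$ at time $k$ and zero elsewhere. The result is a quadratic form $\lambda'_k(a)$. The flows whose only nonzero entry is $\Upsilon_k=a\otimes a$, or $\Theta_k=a\otimes a$, give
\[
|a|^2_{X(k)}\le\lambda'_k(a)\le|a|^2_{S_{k-1}}.
\]
Hence $\lambda'_k(a)=|a|^2_{Y(k)}$ for an operator $Y(k)$ with $X(k)\le Y(k)\le S_{k-1}\le2MI$. The flow whose only nonzero entry is $\Sigma_k=(x,v)\otimes(x,v)$ gives
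\begin{equation}\label{Ylim}
|f_k(x,v,0)|^2_{Y(k+1)}+\ell_k(x,v,0)-M|C_yx+D_yv|^2\le|x|^2_{Y(k)}.
\end{equation}

Since $Y(k+1)\le S_k$, inequalities \eqref{Xlim} and \eqref{Ylim} remain true when $S_k$ is replaced by $Y(k+1)$ in $\ell_k$. They then imply \eqref{X} and \eqref{Y}, with $\min\{\eta,1/M\}$ in place of $\varepsilon$. This proves (c). \hfill$\square$

\end{document}
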